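# On the Weak\* Attouch Theorem in Duals of Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let $X$ be a separable Banach space. We consider sequences of proper lower semicontinuous convex functions on $X^*$ which are weak\* Borel and uniformly bounded above on a nonempty open set. If $X$ contains no copy of $\ell_1$, we prove that their Γ-convergence is equivalent to sequential weak\* convergence of the subdifferentials, together with the function values. It is also equivalent to sequential weak\* Γ-convergence of the conjugates. If $X$ contains $\ell_1$, both equivalences fail. The same dichotomy holds for representable Banach spaces, with $\ell_1(\mathfrak c)$ as the obstruction. The Borel assumption can be dropped if there is a measurable cardinal, and cannot be dropped if $V=L$.

*Keywords:* Subdifferentials, Attouch's theorem, Γ-convergence, spaces not containing $\ell_1$, Rosenthal compacta

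*2020 Mathematics Subject Classification:* 49J52, 46B26, 03E15

## 1. Introduction

On a reflexive Banach space, Mosco convergence of convex functions amounts, up to a normalization, to graph convergence of their subdifferentials in the norm topologies. This is Attouch's theorem [2]. Without reflexivity one has to strengthen the convergence of the functions, as in [3], or weaken that of the subgradients.

Zagrodny [20] took the second way; see also [21]. He considered a Mosco convergent sequence on a weakly compactly generated (WCG) space, uniformly bounded above on an open set, and obtained each subgradient of the limit as a weak\* limit of subgradients. He also showed that this fails on $\ell_\infty$ for the functions $\max_{i\le n}|x^i|$.

The closest later result is due to Correa, Pérez-Aros and Santander [7]. It uses Γ-convergence, which is weaker than Mosco convergence. We write $f=\Gamma\text{-}\lim f_n$ when

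**G1** $f(x)\le\liminf f_n(x_n)$ for all norm convergent sequences $x_n\to x$;

**G2** every $x$ is the norm limit of a sequence with $f_n(x_n)\to f(x)$.

The same conditions for weak\* convergent sequences define $\Gamma(w^*)\text{-}\lim$ on a dual space. For WCG spaces and equicoercive conjugates, [7] proves that $f=\Gamma\text{-}\lim f_n$ is equivalent to $f^*=\Gamma(w^*)\text{-}\lim f_n^*$, and to normalized weak\* convergence of the subdifferentials.

These results leave open what goes wrong in $\ell_\infty=\ell_1^*$. No nonseparable subspace of $\ell_\infty$ is WCG. So they cover no nonseparable dual of a separable space, nor the space $D[0,1]$ of càdlàg functions with the supremum norm.

We settle the question for Borel functions on representable spaces, a class which includes all these duals and $D[0,1]$. Under the boundedness assumption of [20], the equivalences hold precisely when the space contains no $\ell_1(\mathfrak c)$. When they fail, they already fail for Zagrodny's sequence (Theorem 3.1). For the dual of a separable space $X$ the condition reads $\ell_1\not\subset X$, and we obtain a version of the Odell–Rosenthal theorem for moving convex sets (Corollary 3.4).

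For functions which are not assumed Borel, the positive result remains true if there is a measurable cardinal. It is false if $V=L$, even in the dual of a separable space (Example 3.5). That version is therefore independent of ZFC, provided a measurable cardinal is consistent.

In our spaces weak\* closures of bounded sets are described by sequences [5]. The difficulty is that we need one subgradient for every $n$, and not just along a subsequence. The following example shows that such a choice cannot come from the topology of the dual ball alone.

**Example 1.1.** Refining a construction of Horowitz and Shelah [12], Schrittesser [17] found an infinite compact family $\mathcal F\subset\prod_n\{1,\dots,n\}$ with two properties. Distinct members agree at only finitely many places, and every element of the product agrees with some member at infinitely many places.

Identify the members with their graphs. Let $X\not\supset\ell_1$, $e_{(n,i)}$ and $\chi_A$ be given by Lemma 2.4 below, and put $D_n=\{e_{(n,i)}: i\le n\}$. We have $e_{(n,A(n))}\to\chi_A$ weak\* for $A\in\mathcal F$. Every weak\* cluster point of a sequence $x_n\in D_n$ is $0$ or some $\chi_A$. Hence the support functions of $D_n$ converge pointwise on $X^*$ to $\sup_A\chi_A\ge0$. Yet, by the second property of $\mathcal F$, no sequence $x_n\in D_n$ is weakly null.

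Our proof uses convexity through an integration. We construct a Cantor set of weak\* convergent sequences whose limits vanish almost surely at each given vector, and we average them. The Cantor set is a variant of Todorčević's perfect Lusin gaps [18]. Its construction is inspired by his forcing proof of the theorem on non-$G_\delta$ points of Rosenthal compacta [19], and by the extensions in [1, 9]. The separation over compact sets in Lemma 3.2 and the use of the Brøndsted–Rockafellar theorem follow [20].

## 2. Preliminaries

All spaces are real, $B(a,r)$ is a closed ball, and $\mathfrak c=2^{\aleph_0}$. We put $P=\mathbb N^{\mathbb N}$ and $\Delta=\{0,1\}^{\mathbb N}$. We write $z|k$ for the first $k$ terms of $z$, and $[s]$ for the set of points of $\Delta$ extending $s$. Lower semicontinuity refers to the norm topology. The conjugate and the subdifferential of $f$ are denoted by $f^*$ and $\partial f$.

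**Theorem 2.1** ([6]). *Let $f$ be a proper lower semicontinuous convex function on a Banach space.*

(a) *If $f(u)+f^*(v^*)-\langle v^*,u\rangle\le\alpha$, then some $(x,x^*)\in Graph(\partial f)$ satisfies $\|x-u\|\le\sqrt\alpha$ and $\|x^*-v^*\|\le\sqrt\alpha$.*

(b) *For every $y$ we have $f(y)=\sup\{f(x)+\langle x^*,y-x\rangle:(x,x^*)\in Graph(\partial f)\}$. If $f(y)<\infty$, there are $x_k\to y$ with $\partial f(x_k)\ne\emptyset$ and $f(x_k)\to f(y)$.*

Following [11], a *representable* space is a closed subspace $E$ of $\ell_\infty$ which is an analytic subset of $\mathbb R^{\mathbb N}$. A function on $E$ is called *Borel* if it is Borel for the topology inherited from $\mathbb R^{\mathbb N}$.

If $X$ is separable, evaluation at a dense sequence of $B_X$ makes $X^*$ representable, and Borel then means weak\* Borel. Moreover, $X^*\supset\ell_1(\mathfrak c)$ if and only if $X\supset\ell_1$. Indeed, if $X\not\supset\ell_1$, every element of $X^{**}$ is a weak\* limit of a sequence from $X$ [15], so $|X^{**}|\le\mathfrak c$. If $X\supset\ell_1$, a copy of $\ell_1(\mathfrak c)$ lifts to $X^*$ from its quotient $\ell_\infty$. Other representable spaces without $\ell_1(\mathfrak c)$ are $D[0,1]$ and $C(L)$ for separable Rosenthal compacta $L$; see [10].

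Let $\{\phi_k\}$ be a pointwise bounded sequence of continuous functions on $P$. We call it *tame* unless there are a compact $Q\subset P$, numbers $\alpha<\beta$ and a subsequence $\{\phi_{k_i}\}$ such that
$$\forall J\subset\mathbb N\ \exists q\in Q:\quad \phi_{k_i}(q)\ge\beta\ \ (i\in J),\qquad \phi_{k_i}(q)\le\alpha\ \ (i\notin J).\tag{1}$$
By compactness, (1) can be tested on finitely many indices at a time. Hence tameness is a $\Pi^1_1$ property.

**Theorem 2.2** ([5], [4]). *The pointwise closure of a tame sequence consists of functions of the first Baire class. In a pointwise compact set of such functions on a Polish space, each point in the closure of a subset is the limit of a sequence from that subset. Each nonempty closed subset of such a compact set has a relative $G_\delta$ point.*

Let $\{d_k\}$ list the finitely supported rational vectors of $B_{\ell_1}$, each infinitely often. Consider the following condition on a continuous map $\pi:P\to\mathbb R^{\mathbb N}$.

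**H1** $E=\pi(P)$ is a linear subspace of $\ell_\infty$, and $\{d_k\circ\pi\}$ is tame.

We write $K$ for $B_{E^*}$ with the weak\* topology. By the bipolar theorem, every point of $K$ is a cluster point of $\{d_k\}$. So under **H1** Theorem 2.2 applies to $K$, and in particular $K$ is sequentially compact. An infinite set $A\subset\mathbb N$ is a *code* of $y^*\in K$ if $d_k\to y^*$ weak\* along $A$.

**Lemma 2.3.** (a) *If $E=\pi(P)$ is representable and contains no $\ell_1(\mathfrak c)$, then **H1** holds.*

(b) *Assume **H1**. Let $S_1\supset S_2\supset\cdots$, and let $y^*$ be a cluster point of each $\{d_k\}_{k\in S_j}$. Then $y^*$ has a code $B$ such that all the sets $B\setminus S_j$ are finite. In particular, every element of $K$ has a code and is a Borel function.*

*Proof.* (a) Suppose that (1) holds, and let $h_J=\pi(q)$ be the vector corresponding to $J$. Let $J$ run through an independent family of size $\mathfrak c$. Given distinct $J_1,\dots,J_m$ and reals $\lambda_1,\dots,\lambda_m$, choose $i$ lying in exactly those $J_l$ with $\lambda_l>0$, and $i'$ lying in exactly the others. Then
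$$2\Big\|\sum\lambda_lh_{J_l}\Big\|\ge\Big\langle d_{k_i}-d_{k_{i'}},\sum\lambda_lh_{J_l}\Big\rangle\ge(\beta-\alpha)\sum|\lambda_l|.$$
Since $\mathfrak c$ has uncountable cofinality, $\mathfrak c$ of the vectors $h_J$ have a common bound. They span a copy of $\ell_1(\mathfrak c)$.

(b) Theorem 2.2 also applies to $K\times[0,1]$. The point $(y^*,0)$ is in the closure of $\{(d_k,1/j):k\in S_j,\ k\ge j\}$, so it is the limit of a sequence $(d_{k_i},1/j_i)$ from this set. Take $B=\{k_i:i\in\mathbb N\}$. ∎

The next lemma is needed only for the examples.

**Lemma 2.4.** *Let $\Omega$ be countable, and let $\mathcal F\subset2^\Omega$ be a compact family whose distinct members have finite intersections. Define functions on $\mathcal F$ by $e_u(F)=1_F(u)$ for $u\in\Omega$, and $\chi_A=1_{\{A\}}$ for infinite $A\in\mathcal F$. Every sequence $\{e_{u_j}\}$ with distinct $u_j$ has a subsequence tending pointwise to $0$ or to some $\chi_A$.*

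*Moreover, there is a separable Banach space $X\not\supset\ell_1$ whose bidual can be identified with a space of functions on $\mathcal F$ so that $e_u\in B_X$, $\chi_A\in B_{X^{**}}$, and the weak\* and pointwise topologies agree on bounded sets.*

*Proof.* If infinitely many $u_j$ lie in one $A\in\mathcal F$, then $e_{u_j}\to\chi_A$ along them. Otherwise $e_{u_j}\to0$. Thus $\{e_u\}$ is weakly precompact in $C(\mathcal F)$, that is, its sequences have weakly Cauchy subsequences. So is its absolutely convex hull $W$ [16].

The construction of [8] gives a Banach space $X$ and an operator $T:X\to C(\mathcal F)$ such that $T^{**}$ is injective and
$$W\subset T(B_X)\subset2^mW+2^{-m}B_{C(\mathcal F)}\quad\text{for all }m.$$
Hence $T(B_X)$ is weakly precompact. By injectivity of $T^{**}$ so is $B_X$, which means that $X\not\supset\ell_1$. Replace $X$ by the closed span of the vectors $T^{-1}e_u$. By [15] and dominated convergence, $x^{**}$ is determined by the function $F\mapsto\langle x^{**},T^*\delta_F\rangle$. The remaining assertions follow from weak\* compactness of balls. ∎

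We finally recall some set theory; see [13]. A *model* is a transitive model of a sufficiently large finite part of ZFC.

**Theorem 2.5.** (a) (Mostowski) *$\Pi^1_1$ statements are absolute between any model and the universe.*

(b) (Shoenfield) *$\Sigma^1_2$ and $\Pi^1_2$ statements are absolute between a model and its generic extensions. They are also absolute between the universe and any model containing $\omega_1$.*

(c) (Rowbottom) *If $\kappa$ is measurable, each countable subset of $V_\kappa$ is contained in an elementary submodel of $V_\kappa$ of size $\kappa$ whose intersection with $V_{\omega+\omega}$ is countable.*

(d) (Gödel) *If $V=L$, there is a coanalytic subset of $\Delta$ of size $\mathfrak c$ with no nonempty perfect subset.*

## 3. Results

**Theorem 3.1.** *Let $E$ be a representable Banach space containing no isomorphic copy of $\ell_1(\mathfrak c)$. Let $f,f_n:E\to\mathbb R\cup\{+\infty\}$ be proper lower semicontinuous convex functions. Assume that:*

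(i) *the functions $f_n$ are uniformly bounded above on a nonempty open set;*

(ii) *all $f_n$ are Borel, or there exists a measurable cardinal.*

*Then the following are equivalent:*

(iii) $f=\Gamma\text{-}\lim f_n$;

(iv) $f^*=\Gamma(w^*)\text{-}\lim f_n^*$;

(v) *for every $(x,x^*)\in Graph(\partial f)$ there are $(x_n,x_n^*)\in Graph(\partial f_n)$ such that $\|x_n-x\|\to0$, $f_n(x_n)\to f(x)$ and $x_n^*\to x^*$ weak\*.*

*If a representable space does contain $\ell_1(\mathfrak c)$, then the Borel functions $f_n(x)=\max_{i\le n}|x^i|$ satisfy* (i) *and Mosco converge to the norm, while* (iv) *and* (v) *fail.*

The main work is to find affine minorants of $f_n$ which tend to a given minorant of $f$. We do this in the following normalized situation, where $E$ need not be complete.

**H2** The functions $f_n:E\to\mathbb R\cup\{+\infty\}$ are convex, and $f_n\le c$ on $B(a,r)$, where $0<c<r$.

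**H3** The Γ-limit $f$ of $\{f_n\}$ exists, and $f\ge0$.

First we obtain a convergent sequence of minorants whose limit is correct on a prescribed countable set.

**Lemma 3.2.** *Assume **H1**–**H3**, and let $M\subset E$ be countable. For all large $n$ there are $y_n^*\in K$ and rationals $\epsilon_n\in[0,1]$ such that $y_n^*-\epsilon_n\le f_n$, $\epsilon_n\to0$, and $\{y_n^*\}$ converges weak\* to a functional vanishing on $M$.*

*Proof.* We may assume that $a\in M$. Observe that
$$y^*-\epsilon\le c\text{ on }B(a,r)\quad\Longrightarrow\quad r\|y^*\|\le c+\epsilon-\langle y^*,a\rangle.\tag{2}$$
By **G1**, $f\le c$ on $B(a,r)$. Hence $\{y^*\in E^*:y^*\le f,\ y^*|_M=0\}$ is a closed subset of $K$, and it contains $0$. Let $y^*$ be a $G_\delta$ point of this set. Then there is a set $\{h_1,h_2,\dots\}\supset M$ such that no other functional majorized by $f$ agrees with $y^*$ at all $h_i$.

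Fix $m$. Put $F=\operatorname{span}\{a,h_1,\dots,h_m\}$ and $Q=\{h\in F:\|h\|\le\|a\|+m\}$. Since $Q$ is compact, **G1** gives $n(m)$ such that $f_n-y^*\ge-1/m$ on $Q$ for $n\ge n(m)$. The function $f_n$ is continuous at $a\in Q$. So for these $n$ the Hahn–Banach theorem provides $v^*\in E^*$ and $\beta\in\mathbb R$ with
$$v^*+\beta\le f_n-y^*\ \text{ on }E,\qquad v^*+\beta\ge-1/m\ \text{ on }Q.$$
Evaluating the first inequality at $a$, we get
$$(\|a\|+m)\,\|v^*|_F\|-1/m\le\beta\le c+\|a\|\,\|v^*|_F\|.$$
Thus $\beta\ge-1/m$ and $\|v^*|_F\|\le(c+1)/m$.

Take $n(m)$ strictly increasing. For $n(m)\le n<n(m+1)$ put $y_n^*=y^*+v^*$ and $\epsilon_n=1/m$. Then $y_n^*-\epsilon_n\le f_n$, and $\langle y_n^*,h_i\rangle\to\langle y^*,h_i\rangle$ for every $i$. By (2), $\limsup\|y_n^*\|\le c/r<1$. By **G2**, every weak\* cluster point of $\{y_n^*\}$ is majorized by $f$, so it equals $y^*$. ∎

**Proposition 3.3.** *Assume **H1**–**H3** and* (ii). *Then there are a weak\* null sequence $\{x_n^*\}$ and numbers $\eta_n\to0$ such that $x_n^*-\eta_n\le f_n$ for all large $n$.*

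*Proof. Step 1: a model.* In the Borel case, extend each $f_n$ to a Borel function on $\mathbb R^{\mathbb N}$. Let $\mathfrak M$ be a countable elementary submodel of some $V_\theta$ satisfying enough of ZFC. In the measurable case, take $\mathfrak M$ from Theorem 2.5(c). In both cases $\mathfrak M$ is to contain all the data, including reals which describe $\pi$ and the Borel extensions.

Let $\mathfrak N$ be the transitive collapse of $\mathfrak M$. The collapse fixes subsets of $\mathbb N$ and points of $\mathbb R^{\mathbb N}$. It sends $E$ to the countable set $E_0=E\cap\mathfrak M$, and $f_n$ to $f_n|_{E_0}$.

We force over $\mathfrak N$ with finite sequences of elements of $E_0$. Only countably many subsets of this partial order belong to $\mathfrak N$. So every condition extends to an $\mathfrak N$-generic enumeration $g$ of $E_0$.

Condition **H1** is $\Pi^1_2$ and holds in $\mathfrak N$. Hence it holds in every $\mathfrak N[g]$, for the range of $\pi$ computed there. Thus Theorem 2.2 and Lemma 2.3(b) may be used inside $\mathfrak N[g]$.

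Functionals in $\mathfrak N[g]$ will always be given by codes. The following statements are $\Pi^1_1$:

- a set is a code;
- coded functionals satisfy a given linear relation;
- a sequence of coded functionals converges weak\* to a coded functional;
- $0$ is a cluster point of $\{d_k\}_{k\in S}$.

So they have the same truth value in $\mathfrak N[g]$ and in the universe. In particular, a code in $\mathfrak N[g]$ defines a true element of $K$.

*Step 2: a convergent sequence in $\mathfrak N[g]$.* Fix a generic $g$. We claim that $\mathfrak N[g]$ contains a functional $z_0^*\in K$ and a sequence $\{(y_n^*,\epsilon_n)\}_{n\ge n_0}$ in $K\times(\mathbb Q\cap[0,1])$ such that
$$\epsilon_n\to0,\qquad y_n^*\to z_0^*\text{ weak*},\qquad z_0^*=0\text{ on }E_0,\qquad y_n^*-\epsilon_n\le f_n\text{ on }E_0.\tag{3}$$
The existence of such codes is a $\Sigma^1_2$ statement. Its parameters are $\pi$, $g$ and the array $\{f_n(g(i))\}_{n,i}$, and they belong to $\mathfrak N[g]$. By Lemma 3.2 the statement is true in the universe. In the measurable case $\mathfrak N[g]$ contains $\omega_1$, so the claim follows from Theorem 2.5(b).

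In the Borel case **H2** is $\Pi^1_1$. Condition **H3** is $\Pi^1_2$, because by a diagonal argument it is equivalent to the following statement: for each norm convergent sequence $x_n\to x$ in $E$ there is another one, $x_n'\to x$, with
$$0\le\limsup f_n(x_n')\le\liminf f_n(x_n).$$
So **H1**–**H3** hold in $\mathfrak N[g]$, where $E_0$ is countable. Lemma 3.2, applied inside $\mathfrak N[g]$, gives (3).

*Step 3: minorants on all of $E$.* For rational $\epsilon$ put
$$D(n,\epsilon)=\{y^*\in K:y^*-\epsilon\le f_n\text{ on }E\},$$
and let $\mathcal D(n,\epsilon)$ be the set of codes of its elements. By elementarity, the family of sets $\mathcal D(n,\epsilon)\cap\mathfrak N$ belongs to $\mathfrak N$.

Let $W\subset K$ be a set containing $y_n^*$ and defined by finitely many inequalities $\alpha\le\langle\cdot,h\rangle\le\beta$, with $h\in E_0$ and $\alpha,\beta$ rational. We show that $W$ meets $D(n,\epsilon_n)$. Otherwise, by compactness, there is a finite $H\subset E$ such that no $y^*\in W$ satisfies $y^*-\epsilon_n\le f_n$ on $H$. Since $W\in\mathfrak M$, we can take $H\subset E_0$, which contradicts (3). By elementarity again, some element of $W$ has a code in $\mathcal D(n,\epsilon_n)\cap\mathfrak N$.

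Inside $\mathfrak N[g]$ we can therefore choose a sequence of functionals with such codes which tends to $y_n^*$ pointwise on $E_0$. There we pass to a weak\* convergent subsequence, call its limit $u_n^*$, and put $z_n^*=(y_n^*-u_n^*)/2\in K$. The following now holds in $\mathfrak N[g]$:
$$\begin{gathered}\epsilon_n\in\mathbb Q\cap[0,1],\qquad\epsilon_n\to0,\qquad u_n^*+2z_n^*\to z_0^*\text{ weak*},\qquad\text{all }z_i^*\text{ vanish on }E_0,\\ u_n^*\text{ is the weak* limit of a sequence with codes in }\mathcal D(n,\epsilon_n)\cap\mathfrak N.\end{gathered}\tag{4}$$
Here and below $i$ ranges over $\{0\}\cup\{n:n\ge n_0\}$. Since $D(n,\epsilon_n)$ is closed, (4) implies in the universe that
$$u_n^*-\epsilon_n\le f_n\quad\text{on }E.\tag{5}$$

Fix names for the numbers $\epsilon_n$ and for codes of the functionals $u_n^*,z_i^*$. Fix also a condition $p$ forcing (4), with this value of $n_0$. Then every generic extending $p$ produces objects satisfying (4) and (5). Let $\dot A_i$ be the name for the code of $z_i^*$.

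*Step 4: a Cantor set of generics.* For $q\supset p$ put
$$S_i(q)=\{k:\text{some }q'\supset q\text{ forces }k\in\dot A_i\}.$$
This set belongs to $\mathfrak N$, hence to $\mathfrak M$, and it decreases as $q$ grows. It contains the value of $\dot A_i$ at any generic extending $q$. That value codes a functional vanishing on $E_0$. So for every finite $H\subset E_0$ and every $m$, infinitely many $k\in S_i(q)$ satisfy $|d_k|<1/m$ on $H$. By elementarity the same holds for every finite $H\subset E$. In other words, $0$ is a cluster point of $\{d_k\}_{k\in S_i(q)}$.

For any generic $g\supset p$ we may now apply Lemma 2.3(b) inside $\mathfrak N[g]$ to the sets $S_i(g|j)$. Hence there is a name $\dot B_i$ which $p$ forces to be a code of $0$, contained up to a finite set in each $S_i(q)$ with $p\subset q\subset g$. It follows that
$$\forall q\supset p\ \ \forall i,j\ \ \exists k\ge j\ \ \exists q',q''\supset q:\qquad q'\Vdash k\in\dot A_i,\quad q''\Vdash k\in\dot B_i.\tag{6}$$
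Indeed, take a generic $g\supset q$, and choose $k\ge j$ which lies both in $S_i(q)$ and in the value of $\dot B_i$. The definition of $S_i(q)$ gives $q'$, and an initial segment of $g$ serves as $q''$.

Let $i(0),i(1),\dots$ list each index $i$ infinitely often. Let $O_0,O_1,\dots$ list the dense open sets of conditions belonging to $\mathfrak N$. Starting from $q_\emptyset=p$, use (6) to choose, for each binary word $s$ of length $j$, a number $k_s\ge j$ and extensions $q_{s0},q_{s1}\in O_j$ of $q_s$ such that
$$q_{s0}\Vdash k_s\in\dot A_{i(j)},\qquad q_{s1}\Vdash k_s\in\dot B_{i(j)}.\tag{7}$$
For $t\in\Delta$ the union $\bigcup_jq_{t|j}$ is generic. Denote the corresponding values of our names by $A_i(t)$, $B_i(t)$, $z_i^*(t)$, $u_n^*(t)$, $\epsilon_n(t)$.

The codes and the numbers $\epsilon_n(t)$ depend continuously on $t$, because each membership in a code and each value $\epsilon_n$ is decided by some $q_{t|j}$. Consequently $\langle u_n^*(t),h\rangle$ and $\langle z_i^*(t),h\rangle$ are Borel functions of $t$ for every $h\in E$.

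*Step 5: averaging.* Equip $\Delta$ with the coin-tossing measure. We claim that
$$\forall h\in E\ \ \forall i:\qquad\langle z_i^*(t),h\rangle=0\quad\text{for almost all }t.\tag{8}$$
Fix $h$ and $i$. For $l,m\in\mathbb N$, let $T_{l,m}$ consist of those $t$ such that, for all $k\ge l$,
$$k\in A_i(t)\Rightarrow|\langle d_k,h\rangle|>1/m,\qquad k\in B_i(t)\Rightarrow|\langle d_k,h\rangle|\le1/m.$$
Every $t$ with $\langle z_i^*(t),h\rangle\ne0$ lies in one of these closed sets. Suppose that $s$ has length $j\ge l$ and $i(j)=i$. By (7), $T_{l,m}$ cannot meet both $[s0]$ and $[s1]$. This happens for infinitely many $j$, so $T_{l,m}$ has measure zero. This proves (8).

Define $x_n^*\in K$ and $\eta_n$ by
$$\langle x_n^*,h\rangle=\int\langle u_n^*(t),h\rangle\,dt,\qquad\eta_n=\int\epsilon_n(t)\,dt.$$
By (5), $x_n^*-\eta_n\le f_n$ for $n\ge n_0$. By (4), (8) and dominated convergence, $\eta_n\to0$ and
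$$\langle x_n^*,h\rangle=\int\langle u_n^*(t)+2z_n^*(t),h\rangle\,dt\longrightarrow\int\langle z_0^*(t),h\rangle\,dt=0$$
for every $h\in E$. ∎

*Proof of Theorem 3.1.* Write $E=\pi(P)$ with $\pi$ continuous. By Lemma 2.3(a), **H1** holds.

(iii)⇒(iv). Let $x_n^*\to x^*$ weak\*. This sequence is bounded. Taking $x_n\to x$ as in **G2**, we get $\liminf f_n^*(x_n^*)\ge\langle x^*,x\rangle-f(x)$. The supremum over $x$ gives **G1** for the conjugates.

For **G2** we may assume that $f^*(x^*)<\infty$. For small $\lambda>0$ the functions $\lambda(f_n-x^*+f^*(x^*))$ satisfy **H2** and **H3**. By Lemma 2.3(b) they are Borel if the $f_n$ are. Proposition 3.3 gives a weak\* null sequence $\{x_n^*\}$ and $\eta_n\to0$ such that, for large $n$,
$$f_n^*(x^*+x_n^*/\lambda)\le f^*(x^*)+\eta_n/\lambda.$$
Together with **G1**, this proves (iv).

(iv)⇒(iii). Condition **G1** follows as above, since $f=f^{**}$ on $E$. For **G2** it is enough to show that, when $f(x)<\infty$ and $\delta>0$, we have $\inf_{B(x,2\delta)}f_n<f(x)+\delta$ for all large $n$. Suppose that this fails for infinitely many $n$, and consider only these $n$. Define the concave functions
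$$\gamma_n(y^*)=\langle y^*,x\rangle-f_n^*(y^*)-f(x).$$
The convex function $y\mapsto\inf_{B(y,\delta)}f_n$ is at least $f(x)+\delta$ near $x$, and its conjugate is $f_n^*+\delta\|\cdot\|$. By biconjugation there is $x_n^*$ with $\gamma_n(x_n^*)\ge\frac\delta2(1+\|x_n^*\|)$. Since $f(x)=f^{**}(x)$, (iv) also gives a bounded sequence $\{v_n^*\}$ with $\gamma_n(v_n^*)>-\delta/4$ for large $n$. The functionals
$$w_n^*=\frac{x_n^*+\|x_n^*\|\,v_n^*}{1+\|x_n^*\|}$$
are bounded and satisfy $\gamma_n(w_n^*)\ge\delta/4$ for large $n$. A subsequence converges weak\* to some $w^*$. Then (iv) yields $\langle w^*,x\rangle-f^*(w^*)-f(x)\ge\delta/4$, contrary to the Fenchel inequality.

(iii) and (iv)⇒(v). Let $x^*\in\partial f(x)$. Choose $u_n\to x$ in norm and $v_n^*\to x^*$ weak\* with $f_n(u_n)\to f(x)$ and $f_n^*(v_n^*)\to f^*(x^*)$. Then
$$f_n(u_n)+f_n^*(v_n^*)-\langle v_n^*,u_n\rangle\to0.$$
Theorem 2.1(a) gives $(x_n,x_n^*)\in Graph(\partial f_n)$ with $\|x_n-u_n\|\to0$ and $\|x_n^*-v_n^*\|\to0$. Finitely many initial terms may be chosen arbitrarily. Moreover, $f_n(x_n)\le f_n(u_n)+\langle x_n^*,x_n-u_n\rangle\to f(x)$, so $f_n(x_n)\to f(x)$ by **G1**.

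(v)⇒(iii). Let $y_n\to y$, and let $(x_n,x_n^*)$ approximate $(x,x^*)$ as in (v). Then
$$f_n(y_n)\ge f_n(x_n)+\langle x_n^*,y_n-x_n\rangle\longrightarrow f(x)+\langle x^*,y-x\rangle,$$
and Theorem 2.1(b) gives **G1**. By (v), **G2** holds wherever $\partial f\neq\emptyset$. It extends to all points where $f$ is finite by Theorem 2.1(b) and a diagonal argument. At the other points it follows from **G1**.

Finally, let $E\supset\ell_1(\mathfrak c)$. The functions $\max_{i\le n}|x^i|$ increase to $f=\|\cdot\|$, so they Mosco converge to it. The domains of their conjugates, and hence all their subgradients, lie in the linear span of the coordinate functionals. There are only $\mathfrak c$ sequences in this span. But $\partial f(0)=\operatorname{dom}f^*=B_{E^*}$ has $2^{\mathfrak c}$ elements, so (iv) and (v) fail. ∎

Assertion (c) below reduces to the Odell–Rosenthal theorem [15] when all $D_n$ equal $B_X$. By Example 1.1, its convexity assumption cannot be omitted.

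**Corollary 3.4.** *For a separable Banach space $X$ the following are equivalent.*

(a) *$X$ contains no copy of $\ell_1$.*

(b) *Conditions* (iii), (iv), (v) *are equivalent for all proper lower semicontinuous convex $f,f_n$ on $X^*$ such that the $f_n$ are weak\* Borel and satisfy* (i).

(c) *Whenever the support functions of nonempty closed convex sets $D_n\subset B_X$ converge pointwise on $X^*$, every $x^{**}\in X^{**}$ majorized by their limit is the weak\* limit of a sequence $x_n\in D_n$.*

*Proof.* Theorem 3.1 gives (a)⇔(b). Assertion (c) with $D_n=B_X$ gives $|X^{**}|\le\mathfrak c$, and hence (a).

Assume (a). Let $L_n$ be a countable norm dense subset of $\frac14(D_n-x^{**})$, closed under rational convex combinations. Fix codes of its elements, and define $f_n$ as their supremum, both in the universe and in $\mathfrak N[g]$. These functions are Borel and satisfy **H2** and **H3**.

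If $y^*-\epsilon\le f_n$, then $y^*$ is in the weak\* closure of $L_n$. So in Lemma 3.2 we may replace $y_n^*$ by an element of $L_n$ differing from it by at most $1/n$ at $h_1,\dots,h_n$. The proof of convergence is unchanged. Thus in Proposition 3.3 we can take $u_n^*=y_n^*\in L_n$ and $z_n^*=0$ for $n\ge n_0$, and let $p$ force this. The average $x_n^*$ is then a countable convex combination of elements of $L_n$. Hence $x^{**}+4x_n^*\in D_n$ for large $n$, and these points tend to $x^{**}$ weak\*. ∎

We close by showing that assumption (ii) cannot be removed in ZFC. The idea of defeating each selection on a set of indices which encodes it comes from [12, 17].

**Example 3.5.** *Assume $V=L$. There are a separable Banach space $X\not\supset\ell_1$ and equi-Lipschitz sublinear functions $f_n$ on $X^*$ which converge pointwise to a function $f\ge0$, such that no sequence $x_n^{**}\in\operatorname{dom}f_n^*$ is weak\* null. Thus* (i) *and* (iii) *hold, while* (iv) *and* (v) *fail.*

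Let $Y\subset\Delta$ be as in Theorem 2.5(d), and let $\psi:P\to\Delta\setminus Y$ be a continuous surjection. Our sequences will be indexed by the countable set
$$I=\{n=(k,b,v):k\in\mathbb N,\ b\subset\{0,1\}^k,\ v\in\{0,1\}^k\},$$
enumerated in a fixed way. Below, $k$ and $b$ denote the coordinates of the index $n$ under consideration. Put
$$\Omega=\{(n,s):n\in I,\ s\in\{0,1\}^k\},\qquad A_z=\{(n,z|k):n\in I,\ z|k\in b\}\quad(z\in\Delta).$$
A *mixed selection* is a family $\{\mu_n\}_{n\in I}$ of probabilities $\mu_n$ on $\{0,1\}^k$. For $A\subset\Omega$ we write $\mu_n(A)=\mu_n\{s:(n,s)\in A\}$.

We first construct a family $\mathcal F$ as in Lemma 2.4 which contains all $A_z$ and has the following properties.

**F1** For $z\in Y$, the set $\{(n,z|k):n\in I\}$ has finite intersection with every member of $\mathcal F$ other than $A_z$.

**F2** For each mixed selection there is $A\in\mathcal F$ with $\mu_n(A)\not\to0$.

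*Construction of $\mathcal F$.* Mixed selections form a compact metrizable space. Let $\rho\mapsto\mu^\rho$ be a continuous map of $\Delta$ onto it. The sets $I_\rho=\{(k,b,v)\in I:v=\rho|k\}$ have pairwise finite intersections.

Fix $\rho$ and write $\mu=\mu^\rho$. Call $S\subset I$ *large* if for all $m$ and all $z_1,\dots,z_m\in\Delta$ there is $n\in S$ with $k\ge m$ and $\mu_n\{z_l|k\}<1/m$ for $l\le m$. If a finite union is large, then so is one of its terms. By compactness of $\Delta^m$, finitely many $n$ suffice for each $m$. Hence largeness is a Borel property of $(\rho,S)$.

Put $\lambda_n=\sum_{s\notin b}\mu_n\{s\}\,\delta_{s000\dots}$. Let $\Lambda$ be the compact set of positive measures on $\Delta$ with mass in $[1/2,1]$. Call $\nu\in\Lambda$ *good* for $\rho$ if all the sets
$$S_j=\Big\{n\in I_\rho:\sum_{t\in\{0,1\}^j}\big|\lambda_n[t]-\nu[t]\big|<1/j\Big\}$$
are large. This is a Borel relation, and for each $\rho$ the good measures form a compact set.

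A Borel set with compact sections has a Borel projection and a Borel uniformization [14, 28.8]. So the set $R$ of those $\rho$ which have a good measure is Borel, and we can choose a good $\nu_\rho$ as a Borel function of $\rho\in R$. In the same way we choose a point $z_\rho$ maximizing $\nu_\rho\{z\}$.

For $\nu=\nu_\rho$ and $k_0=0$, let $n_j=(k_j,b_j,\rho|k_j)$ be the first element of $S_j$ with $k_j>k_{j-1}$ and $\mu_{n_j}\{z_\rho|k_j\}<1/j$. For $w\in P$ put
$$Q=\{z_\rho\}\cup\psi(\{w'\in P:w'\le w\}),$$
$$G_j=\{s\in\{0,1\}^{k_j}:s\notin b_j,\ s\ne z_\rho|k_j,\ [s|j]\cap Q\ne\emptyset\}.$$
The set $Q$ is compact, and
$$\mu_{n_j}(G_j)\ge\nu_\rho(Q)-2/j.\tag{9}$$

The tuples $(\rho,\{(n_j,G_j)\}_j)$ arising from $(\rho,w)\in R\times P$ form an analytic set. Parametrize it continuously by $\xi\in P$. With $p_1<p_2<\cdots$ denoting the primes, put
$$J_\xi=\{p_1^{\xi(1)}\cdots p_i^{\xi(i)}:i\in\mathbb N\},\qquad B_\xi=\bigcup_{j\in J_\xi}\{n_j\}\times G_j.$$
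Let $\mathcal F$ be the closure in $2^\Omega$ of all the sets $A_z$ and $B_\xi$.

The maps $z\mapsto A_z$ and $\xi\mapsto B_\xi$ are continuous, the latter because $k_j\ge j$. If $\xi_m(i)\to\infty$ for some $i$, then any limit of $\{B_{\xi_m}\}$ involves fewer than $i$ indices $n$. So taking the closure adds only finite sets.

Distinct sets $A_z$ have finite intersections, and $A_z\cap B_\xi=\emptyset$. If $\xi\ne\xi'$ give different points $\rho,\rho'$, then $B_\xi\cap B_{\xi'}$ is finite because $I_\rho\cap I_{\rho'}$ is. If they give the same $\rho$, they give the same injective sequence $\{n_j\}$, and $J_\xi\cap J_{\xi'}$ is finite. Thus Lemma 2.4 applies to $\mathcal F$.

Suppose that $\{(n,z|k):n\in I\}$ meets $B_\xi$ in an infinite set. Then $z\in Q\setminus\{z_\rho\}$, so $z\notin Y$. This set also has finite intersection with $A_{z'}$ for $z'\ne z$, and **F1** follows.

To prove **F2**, let $\mu=\mu^\rho$ satisfy $\mu_n(A_z)\to0$ for all $z$. Given $z_1,\dots,z_m$, consider the indices $n=(k,\{z_1|k,\dots,z_m|k\},\rho|k)$. Along them $\mu_n\{z_l|k\}=\mu_n(A_{z_l})\to0$, so the mass of $\lambda_n$ tends to $1$. Hence $\{n\in I_\rho:\lambda_n\in\Lambda\}$ is large. If no measure were good, compactness of $\Lambda$ would cover this set by finitely many sets which are not large. So $\rho\in R$.

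We can choose $w$ with $\nu_\rho(Q)>0$. This is clear if $\nu_\rho$ has an atom. Otherwise $\nu_\rho(Y)=0$, since $Y$ is measurable and its compact subsets are countable. Then $\nu_\rho$ is the image under $\psi$ of a Borel measure on $P$, by the Jankov–von Neumann theorem [14]. That measure is positive on some compact set $\{w'\le w\}$. For a parameter $\xi$ corresponding to $(\rho,w)$, (9) now gives $\mu_n(B_\xi)\not\to0$.

*The functions.* Take $X$ from Lemma 2.4, and let $\mathcal A$ be the set of infinite members of $\mathcal F$. Since $|Y|=\mathfrak c$, there is an injection $A\mapsto z(A)$ of $\mathcal A$ into $Y$. Put $\tau A=A_{z(A)}$ and
$$y_n^A=e_u-e_u(\tau A)\,\chi_{\tau A}+2\chi_A,\qquad\text{where }u=(n,z(A)|k).$$
Define $4$-Lipschitz sublinear functions on $X^*$ by
$$f_n=\sup_{A\in\mathcal A}y_n^A,\qquad f=\sup_{A\in\mathcal A}2\chi_A.$$
We have $f\ge0$, because $\chi_A\to0$ weak\* along any sequence of distinct sets.

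By **F1**, $y_n^A\to2\chi_A$ weak\* for each $A$, so $\liminf f_n\ge f$. Now consider a sequence of functionals $y_n^A$ with distinct indices $n$. Pass to a subsequence along which the sets $A$ are all equal or all distinct. A further subsequence tends to $2\chi_F$, to $\chi_F$ or to $0$, for some $F\in\mathcal A$. All these limits are majorized by $f$, so $\limsup f_n\le f$. Hence $f_n\to f$ pointwise, and the common Lipschitz constant gives $f=\Gamma\text{-}\lim f_n$.

Let $x_n^{**}\in\operatorname{dom}f_n^*$. This domain is the weak\* closed convex hull of $\{y_n^A:A\in\mathcal A\}$. There are a probability $\mu_n$ on $\{0,1\}^k$ and a function $\alpha_n:\mathcal A\to[0,1]$ such that
$$x_n^{**}(F)\ge\mu_n(F)+2\alpha_n(F)-\alpha_n(\tau^{-1}F)\qquad(F\in\mathcal A),$$
where the last term is $0$ if $F\notin\tau(\mathcal A)$. Indeed, each $y_n^A$ admits such a pair, namely the point mass at $z(A)|k$ and $1_{\{A\}}$. The functionals admitting a pair form a convex set, which is weak\* closed by compactness of the set of pairs.

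Suppose that $x_n^{**}\to0$ weak\*, and put $\beta=\sup_F\limsup_n\alpha_n(F)\le1$. Then
$$\limsup_n\big(\mu_n(F)+2\alpha_n(F)\big)\le\beta\qquad(F\in\mathcal A).$$
Thus $2\beta\le\beta$, so $\beta=0$ and $\mu_n(F)\to0$ for all $F\in\mathcal A$. The same convergence is trivial for finite $F$. This contradicts **F2**. Since $0\in\partial f(0)$ and all subgradients of $f_n$ lie in $\operatorname{dom}f_n^*$, both (iv) and (v) fail.

This example concerns Γ-convergence. We do not know whether (ii) can be removed in ZFC for Mosco convergent sequences.
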